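\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nm}{n_{\mathcal M}}
\newcommand{\rr}{\mathsf r}
\newcommand{\kk}{\mathsf k}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

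\title{\bf Minimax Transfer $Q$-Learning under Transition Shift\\ in Offline Non-Stationary Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectories from related populations can compensate for a small target sample in offline reinforcement learning. Chai, Chen and Fan (2025) bound the error of transfer $Q$-learning by the errors of a pooled regression, a reward correction and an estimated transition density ratio, multiplied by a factor exponential in the horizon $T$. We introduce a procedure in which the source data screen candidate $Q$-functions and the target data select among them. In the same model, the exponential factor becomes $T^2$, and it disappears when additive constants are ignored. The procedure needs neither an estimate of the ratio nor smooth transition densities. If the ratio is $\beta$-H\"older and the state has dimension $d$, it raises the smoothness index governing the cost of transition shift from $\beta/(2d)$ to $\min\{\beta/d,\ \beta/(2d)+1/4\}$. For H\"older classes we prove a matching lower bound. This determines the minimax rate, up to logarithms, in the horizon and both sample sizes at every level of smoothness.
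\end{abstract}

\section{Introduction}

A treatment or pricing policy must often be learned for a population that has produced few trajectories, while related populations have produced many. The additional trajectories cannot simply be pooled, since rewards and dynamics differ between populations. The statistical question is how much each difference costs.

Chai, Chen and Fan \cite{CCF} formulated this question for non-stationary finite-horizon Markov decision processes (MDPs), without Bellman completeness. There are $n_0$ target trajectories and $\nm\ge n_0$ source trajectories. Let $\gamma_1$, $\gamma_2$, $\gamma_3$ and $\gamma_4$ be the dimension-adjusted smoothness of the aggregated $Q^*$-function, the reward difference, the transition densities and their ratio. Write
\[
\rr_j(m)=m^{-2\gamma_j/(2\gamma_j+1)}.
\]
Up to logarithms and tail terms, their main result \cite[Theorem 8]{CCF} bounds the squared error at stage $t$ by
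\begin{equation}\label{eq:old}
(T-t)\max\{\kappa,1\}^{T-t}\Big\{\rr_1(\nm)+\rr_2(n_0)+T^2\max_{\tau\ge t}\hat\Omega(\tau)\Big\}.
\end{equation}
Here $\hat\Omega$ is the mean squared error of the estimated ratio. Without discounting, $\kappa$ is at least twice the number of actions. For smooth transition densities they bound $\hat\Omega$ by $\rr_4(n_0)+\rr_3(\nm)$. They leave the horizon dependence open and give no lower bound.

This paper makes three contributions. First, we replace \eqref{eq:old} by
\[
(T-t+1)^2\Big\{\rr_1(\nm)+\rr_2(n_0)+\max_{\tau\ge t}\hat\Omega(\tau)\Big\}.
\]
The prefactor disappears if the error is measured modulo constants, which do not affect the greedy policy. Second, we replace $\hat\Omega$ by $\rr_4(n_0)$ alone, with no smoothness assumption on the transition densities. Third, we show that for H\"older classes even $\rr_4(n_0)$ is too large, and we find the correct rate. Without discounting, the minimax squared error is $\min\{1,T^2\mathfrak R\}$ up to logarithms, where
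\begin{equation}\label{eq:rate}
\begin{gathered}
\mathfrak R=\min\Big\{\rr_1(n_0),\ \ \rr_1(\nm)+\rr_2(n_0)+\rr_\star(n_0)+\nm^{-4\gamma_1\gamma_4/(\gamma_1+\gamma_4)}\Big\},\\
\gamma_\star=\min\{2\gamma_4,\ \gamma_4+\tfrac14\}.
\end{gathered}
\end{equation}

These results concern statistical limits. Our estimator searches large finite classes and is not computationally efficient. We do not claim the improved bounds for the least-squares algorithm of \cite{CCF}.

\subsection{Related Works and What Is New Here}

\noindent\textbf{Transfer in reinforcement learning.}
The model and the re-weighted targeting identity \eqref{eq:rwt} come from \cite{CCF}. An online version \cite{CZCY} assumes that Bellman backups lie in a kernel space and takes a bound on the ratio error as a hypothesis. Recent offline methods for stationary discounted problems use penalized linear sieves \cite{LGC} or Gaussian processes \cite{Guo}. We know of no earlier result that removes the exponential factor in the model of \cite{CCF} or determines the cost of a smooth transition ratio.

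\smallskip\noindent\textbf{Offline learning without completeness.}
For one task, Xie and Jiang \cite{XJ} obtain polynomial horizon dependence under strong coverage by comparing candidates in pairs. Amortila, Cao and Krishnamurthy \cite{ACK} control misspecification by using only points where two candidates differ substantially. Our selection step builds on these ideas, and we do not present single-task polynomial dependence as new. Applied directly, such methods charge the full complexity of $Q^*$ to the target sample. Our screening step avoids that charge.

\smallskip\noindent\textbf{Statistical and analytic tools.}
Source confidence sets are used for supervised transfer in \cite{HK}. Our entropy recursion adapts the smoothing argument that bounds the dimension of attractors \cite{EMZ}. Pairing observations in small cells comes from functional estimation \cite{RLTV}. The lower bound uses rough confounding \cite{RR}, moment matching \cite{LNS,CL}, Kashin-type representations \cite{LV}, and a planted rank-one structure similar to the bipartite block model \cite{FP}.

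\subsection{Organization}
Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the estimator. Section~\ref{sec:theory} states the upper and lower bounds. All proofs are in the supplementary material.

\section{Transfer RL and Re-Weighted Moment Conditions}\label{sec:model}

The state space is $\cS=[0,1]^d$, the action set is $[J]$, and the discount factor is $\gamma\in[0,1]$. Task $0$ is the target and tasks $1,\dots,K$ are sources. At stage $t\in[T]$ and state--action pair $x=(s,a)$, task $k$ has mean reward $r_t^{(k)}(x)$ and transition density $p_t^{(k)}(s'\mid x)$. Write
\[
V_Q(s)=\max_aQ(s,a),\qquad P_tV(x)=\int V(s')\,p_t^{(0)}(s'\mid x)\,ds'.
\]
The optimal target functions satisfy $Q_t^*=r_t^{(0)}+\gamma P_tV^*_{t+1}$, where $V_t^*=V_{Q_t^*}$ and $Q^*_{T+1}=0$.

\subsection{Source and Target Samples}
We observe $n_0\ge3$ i.i.d.\ target trajectories. Independently, we observe $\nm\ge n_0$ i.i.d.\ source trajectories, each with an observed random task label $\kk\in[K]$. The behavior policies are unknown. Put $X_t=(S_t,A_t)$ and let $R_t$ be the reward.

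We write $\E,\E_0$ for source and target expectations, and $\hat\E,\hat\E_0$ for the sample means. The corresponding $L^2$ norms of $h(X_t)$ are $\|h\|_t$ and $\|h\|_{t,0}$. Their empirical versions are $\|h\|_{\nm}$ and $\|h\|_{n_0}$, with the stage understood.

\subsection{Similarity and Aggregation}
Define the transition ratio, the aggregated reward difference and the aggregated $Q^*$-function by
\[
\omega_t(k,x,s')=\frac{p_t^{(0)}(s'\mid x)}{p_t^{(k)}(s'\mid x)},\qquad
\delta_t(x)=r_t^{(0)}(x)-\E[R_t\mid X_t=x],\qquad
Q_t^{\rm agg}=Q_t^*-\delta_t .
\]
For candidates $Q,Q',\delta,w$, the re-weighted residual is
\[
Y_t(Q,Q',\delta,w)=R_t+\gamma\,w(\kk,X_t,S_{t+1})V_{Q'}(S_{t+1})+\delta(X_t)-Q(X_t).
\]
A change of measure gives
\begin{equation}\label{eq:rwt}
\E\big[Y_t(Q_t^*,Q^*_{t+1},\delta_t,\omega_t)\mid X_t\big]=0 .
\end{equation}
The source law identifies neither $\delta_t$ nor $\omega_t$, so \eqref{eq:rwt} does not identify $Q_t^*$. We will show, however, that the candidates compatible with \eqref{eq:rwt} form a set of small metric entropy, uniformly in $T$. The target sample then needs to search only that set.

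\section{Transfer $Q$-Learning by Screening and Selection}\label{sec:alg}

\subsection{Function Classes}
A $\beta$-H\"older ball bounds all derivatives of order less than $\beta$, together with the $(\beta-\lceil\beta\rceil+1)$-H\"older seminorms of the highest ones.

\begin{definition}
A uniformly bounded class has \emph{index} $\gamma_0>0$ if, for some constant $A$ and every $r\in(0,1]$, it contains an $r$-net in supremum norm of log-cardinality at most $Ar^{-1/\gamma_0}$.
\end{definition}

A $\beta$-H\"older ball in $m$ variables has index $\beta/m$ \cite{KT}. The hierarchical composition models of \cite{CCF} compose boundedly many Lipschitz components taken from such balls. Netting each component shows that they have index $\min\beta/m$, which is their dimension-adjusted smoothness.

\begin{assumption}[Reward similarity]\label{as:sim}
For all $t,a$, we have $Q_t^{\rm agg}(\cdot,a)\in\cH_1$ and $\delta_t(\cdot,a)\in\cH_2$, for known classes with indices $\gamma_1<\gamma_2$.
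\end{assumption}

\begin{assumption}[Transition similarity]\label{as:ratio}
For all $t,k,a$, the function $(s,s')\mapsto\omega_t(k,s,a,s')$ belongs to a known class $\cH_4$ of index $\gamma_4$.
\end{assumption}

Fix a confidence parameter $u\ge1$ and put $\bar u=u+\log T$. The resolution $\eps$ is specified in Section~\ref{sec:theory}. If $\eps>1/5$, we output zero.

For $j=1,2$, let $\cG_j$ consist of the functions whose $J$ action slices lie in a minimal $\eps$-net of $\cH_j$. For continuous classes, one may instead use ReLU networks within $\eps/2$ of the elements of an $\eps/2$-net. Let $\cF$ consist of the sums $g_1+g_2$, $g_j\in\cG_j$, truncated to $[-1,1]$.

The procedure also uses a set of weights $\cW_t$ and a tolerance $\hat\Gamma_t$. There are three versions.
\begin{itemize}
\item[(I)] \emph{Estimated ratio.} Take $\cW_t=\{\hat\omega_t\}$ and $\hat\Gamma_t=0$. The estimator $\hat\omega_t$ is arbitrary. It may use the source sample and a held-out half of the target sample, in which case $n_0$ counts the other half.
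\item[(II)] \emph{General ratio class.} Let $\cW_t$ consist of the functions whose $KJ$ slices lie in a minimal $\eps$-net of $\cH_4$, and take $\hat\Gamma_t=0$.
\item[(III)] \emph{H\"older ratio class.} Here $\cH_4$ is a $\beta$-H\"older ball on $\cS^2$, so $\gamma_4=\beta/(2d)$. Define $\cW_t$ as in (II), using a net inside $\cH_4$ of the coarser radius $\varrho=\eps^{\gamma_4/\gamma_\star}$. The tolerance is given in Section~\ref{sec:tol}.
\end{itemize}

\subsection{Screening with the Source Sample}
For each $\lambda\in\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$, put $\cC_{T+1}(\lambda)=\{0\}$ and proceed backward. A function $Q\in\cF$ belongs to $\cC_t(\lambda)$ if there are $Q'\in\cC_{t+1}(\lambda)$, $\delta\in\cG_2$ and $w\in\cW_t$ such that
\begin{equation}\label{eq:screen}
\big|\hat\E[h(X_t)Y_t(Q,Q',\delta,w)]\big|\le\lambda(\|h\|_{\nm}+\eps)+\hat\Gamma_t(h,Q')
\quad\text{for all }h\in\cF-\cF .
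\end{equation}
From each nonempty $\cC_t(\lambda)$, choose at most $\exp(C_{\rm L}n_0\eps^2)$ centers that minimize its covering radius in $\|\cdot\|_{\nm}$. Here $C_{\rm L}$ is a sufficiently large constant. The list $\cL_t$ consists of the zero function and these centers, over all $\lambda$. Put $\cL_{T+1}=\{0\}$.

\subsection{Selection with the Target Sample}
For a closed interval $I$, let $\psi_I(z)=z-\operatorname{proj}_I(z)$. Let $\mathcal T_t$ consist of the functions $\psi_I(Q-\tilde Q)$, where $Q,\tilde Q\in\cL_t$ and $I$ has endpoints in $\eps\mathbb Z\cap[-3,3]$. Define
\[
\ell_t(Q,Q')=\max_{h\in\mathcal T_t}
\frac{\big|\hat\E_0[h(X_t)\{R_t+\gamma V_{Q'}(S_{t+1})-Q(X_t)\}]\big|}{\|h\|_{n_0}+\eps}.
\]
For each $t$, minimize $\max_{t\le\tau\le T}\ell_\tau(Q_\tau,Q_{\tau+1})$ over sequences with $Q_\tau\in\cL_\tau$. The estimator $\hat Q_t$ is the first element of a minimizer. Let $\hat\pi_t$ be greedy for $\hat Q_t$.

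\subsection{A Tolerance for the Unresolved Ratio}\label{sec:tol}
In version (III), the net resolves the ratio only to accuracy $\varrho$. The tolerance estimates how far the remainder could move the moment in \eqref{eq:screen}.

Let $l_0\le l_1$ be the smallest integers with $2^{-l_0\beta}\le\varrho$ and $2^{-l_1\beta}\le\eps$. For $l_0\le l\le l_1$, divide $\cS^2$ into $D_l=2^{2ld}$ dyadic cubes $c\times c'$. Set
\[
\Lambda=\eps^{-1/\gamma_1}+\bar u,\qquad m_l=\lceil\nm/D_l\rceil,\qquad
N_l=\frac{\nm^2}{m_lD_l},\qquad e_l=\sqrt{\Lambda/N_l}.
\]
Retain a $\operatorname{Poisson}(\nm/2)$ number of source trajectories. If this number exceeds $\nm$, set $\hat\Gamma_t=0$. Otherwise, for each $l$, assign the retained trajectories independently and uniformly to $m_l$ batches.

An index $\iota=(l,k,a,\phi,\phi')$ specifies a level, a source, an action and two monomials of degree less than $\beta$. The monomials are evaluated in the local coordinates that map each level-$l$ cube of $\cS$ onto $[0,1]^d$. Given $t,h,Q'$, put
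\begin{gather*}
g_\iota=\one\{\kk=k,A_t=a\}\,h(X_t)V_{Q'}(S_{t+1})\phi(S_t)\phi'(S_{t+1}),\\
|h|_2^2=\sum_a\int h(s,a)^2ds,\qquad
\varsigma_c^2=|h|_2^2+\frac1{|c|}\sum_a\int_ch(s,a)^2ds .
\end{gather*}
Whenever exactly two trajectories $Z,Z'$ of a batch have $(S_t,S_{t+1})\in c\times c'$, form $g_\iota(Z)g_\iota(Z')/\varsigma_c^2$ and truncate it to $[-1/e_l,1/e_l]$. Let $\hat q_\iota$ be the sum of these values over batches and cubes, divided by $N_l$. Define
\[
\hat\Gamma_t(h,Q')=C_\Gamma|h|_2\sum_\iota2^{-l\beta}\sqrt{(\hat q_\iota)_+},
\]
with value zero if $|h|_2=0$ or $t=T$. The constant $C_\Gamma$ is sufficiently large and is fixed before $C_{\rm L}$.

\section{Theoretical Results}\label{sec:theory}

We use the boundedness and coverage conditions of \cite[Theorem 8]{CCF}. Their proof uses sub-Gaussian noise; sub-exponential rewards suffice here.

\begin{assumption}[Boundedness and coverage]\label{as:reg}
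There are positive constants $\Upsilon_1,\Upsilon_2,\underline c,\eta,\sigma_R$ such that, at every stage:
\begin{itemize}
\item[(i)] $\Upsilon_1\le p_t^{(k)}\le\Upsilon_2$ for $0\le k\le K$;
\item[(ii)] $\PP(A_t=a\mid S_t)\ge\underline c$ for all $a$ in the pooled source population;
\item[(iii)] the density ratio of the source and target laws of $X_t$ lies in $[\eta,1/\eta]$;
\item[(iv)] $|Q_t^*|\le1$, and the conditional mean of $e^{|R_t|/\sigma_R}$ given $X_t$ is at most $2$ in both populations.
\end{itemize}
\end{assumption}

Implicit constants may depend on these constants, on $d,J$ and on the function classes. They depend on $K$ only in version (III). They never depend on $T,\gamma,n_0,\nm$ or $u$. Put $H_t=\sum_{j=0}^{T-t}\gamma^j\le T-t+1$.

\subsection{Error Bounds with an Estimated Transition Ratio}

Let $\hat\Omega(t)=\hat\E(\hat\omega_t-\omega_t)^2$ for $t<T$, and let $\hat\Omega(T)=0$. Define
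\[
\eps_{\rm I}^2=\underbrace{\rr_1(\nm)}_{\text{aggregation}}
+\underbrace{\rr_2(n_0/\log n_0)}_{\text{reward difference}}+\frac{\bar u}{n_0}.
\]

\begin{theorem}\label{th:one}
Under Assumptions~\ref{as:sim} and~\ref{as:reg}, run version (I) with $\eps=\eps_{\rm I}$. Put $\cE_t=\eps^2+\max_{\tau\ge t}\hat\Omega(\tau)$. With probability at least $1-e^{-u}$, for all $t\in[T]$,
\begin{equation}\label{eq:main}
\begin{gathered}
\|\hat Q_t-Q_t^*\|_{t,0}^2\lesssim H_t^2\,\cE_t,\qquad
\inf_{z\in\mathbb R}\|\hat Q_t-Q_t^*-z\|_{t,0}^2\lesssim\cE_t,\\
\E_0[V_1^*(S_1)-V_1^{\hat\pi}(S_1)]\lesssim H_1\sqrt{\cE_1}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
The exponential factor and the additional $T^2$ in front of $\hat\Omega$ are both removed. Either ratio estimator of \cite{CCF} can be used after splitting the target sample once. Unlike \cite{CCF}, we absorb $J$ and $\eta$ into the constant.
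\end{remark}

\subsection{Error Bounds without Transition Ratio Estimation}

\begin{theorem}\label{th:two}
Under Assumptions~\ref{as:sim}--\ref{as:reg}, run version (II) with
\[
\eps^2=\eps_{\rm I}^2+\rr_4\big(n_0/(K\log n_0)\big).
\]
Then \eqref{eq:main} holds with $\cE_t=\eps^2$, with probability at least $1-e^{-u}$.
\end{theorem}

Compared with \cite[Corollary 12]{CCF}, this removes both the smoothness assumption on the transition densities and the term $\rr_3(\nm/K)$. For H\"older ratios, the remaining exponent also improves.

\begin{theorem}\label{th:three}
Suppose Assumptions~\ref{as:sim}--\ref{as:reg} hold, $\cH_4$ is a $\beta$-H\"older ball on $\cS^2$ with $\beta>0$, and the source density of $S_1$ lies in $[\Upsilon_1,\Upsilon_2]$. Run version (III) with
\[
\eps^2=\eps_{\rm I}^2+\underbrace{\rr_\star(n_0/\log^2n_0)}_{\text{transition shift}}
+\underbrace{(\bar u/\nm^2)^{2\gamma_1\gamma_4/(\gamma_1+\gamma_4)}}_{\text{matched source pairs}} .
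\]
Then \eqref{eq:main} holds with $\cE_t=\eps^2$, with probability at least $1-e^{-u}$. The same conclusion holds with $\eps^2=\rr_1(n_0)+\bar u/n_0$ if screening is skipped and $\cL_t=\cF$.
\end{theorem}

The better of these two choices attains the rate \eqref{eq:rate}, up to logarithms.

\begin{remark}[Transfer is cheaper than ratio estimation]
We always have $\gamma_\star>\gamma_4$. Also, the last term of \eqref{eq:rate} never exceeds $\rr_1(\nm)+\rr_4(\nm)$, so it adds nothing to the earlier bound. At $\beta=d/2$, the cost of transition shift falls from $n_0^{-1/3}$ to $n_0^{-1/2}$. Transfer is then useful for $1/4\le\gamma_1<1/2$, where a bound containing $\rr_4(n_0)$ shows no gain.
\end{remark}

\subsection{Minimax Lower Bound}

Let $\cH_1,\cH_2,\cH_4$ be H\"older balls of radius at least $2$ and smoothness $d\gamma_1$, $d\gamma_2$ and $\beta=2d\gamma_4$, respectively. Let $\mathfrak M$ consist of the instances with $K=1$, $J=2$, $\gamma=1$, uniform initial states and rewards in $[-1,1]$ that satisfy Assumptions~\ref{as:sim}--\ref{as:reg} with $(\Upsilon_1,\Upsilon_2,\underline c,\eta,\sigma_R)=(\frac12,2,\frac12,\frac14,2)$.

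\begin{theorem}\label{th:lower}
Let $T\ge2$ and $\nm\ge n_0$, with $n_0$ larger than a constant. For every estimator $\hat Q_1$, each of the following holds with probability at least $1/4$ on some instance in $\mathfrak M$:
\[
\|\hat Q_1-Q_1^*\|_{1,0}^2\gtrsim\frac{\min\{1,T^2\mathfrak R\}}{\log^2(T\nm)},
\qquad
\inf_{z\in\mathbb R}\|\hat Q_1-Q_1^*-z\|_{1,0}^2\gtrsim\frac{\mathfrak R}{\log^2\nm}.
\]
\end{theorem}

\begin{remark}[A threshold for useful source data]
The last term of \eqref{eq:rate} can affect the order of $\mathfrak R$ only if $\beta<d/4$. For example, take $\gamma_1=1/7$, $\gamma_2\ge1/6$ and $\gamma_4=1/12$. Then $\mathfrak R$ stays at the target-only rate $n_0^{-2/9}$ until $\nm\asymp n_0^{19/18}$. It next decreases as $\nm^{-4/19}$, and settles at $n_0^{-1/4}$ once $\nm\gtrsim n_0^{19/16}$.
\end{remark}

\section{Conclusion}

Transfer in the model of \cite{CCF} requires neither exponential error growth nor estimation of the transition ratio. For H\"older classes, \eqref{eq:rate} gives its statistical cost up to logarithms. Efficient computation, adaptation to unknown smoothness and the best dependence on the coverage constants remain open. Some of our hard instances have rough transition densities, so faster rates may be possible when those densities are also smooth.

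\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Appendix~\ref{ap:not} collects notation and two standard tools. Appendix~\ref{ap:upper} proves the upper bounds, using a lemma on the tolerance that is proved in Appendix~\ref{ap:tol}. Appendix~\ref{ap:lower} proves the lower bound.

\section{Notations and Preliminaries}\label{ap:not}

Write $n=\nm$. The letter $C$ denotes constants that may change between occurrences. In version (I), put $\cW_t^\circ=\{\omega_t\}$. In the other versions, put $\cW_t^\circ=\cW_t$ and $\hat\Omega=0$. Thus $\cW_t^\circ$ is deterministic and uniformly bounded.

The inequality $\eps^2\ge\rr_j(m)$ is equivalent to $\eps^{-1/\gamma_j}\le m\eps^2$. Hence, in all three versions, when $\eps\le1/5$,
\begin{equation}\label{eq:budget}
\log|\cF|\lesssim\eps^{-1/\gamma_1}\le n\eps^2,\qquad
\log(2/\eps)\log\big(e|\cG_2||\cW_t^\circ|\big)+\bar u\lesssim n_0\eps^2 .
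\end{equation}
Here we used $\eps\ge n_0^{-1/2}$ and, in version (III), $\varrho^{-1/\gamma_4}=\eps^{-1/\gamma_\star}$.

For $t\ge2$, the source state density is at least $\Upsilon_1$. Assumption~\ref{as:reg} therefore gives
\begin{equation}\label{eq:norms}
\|h\|_t\asymp\|h\|_{t,0}\quad(t\ge1),\qquad
\int\max_ah(s,a)^2\,ds\lesssim\|h\|_t^2\quad(t\ge2).
\end{equation}

\begin{lemma}\label{le:conc}
Consider $m$ i.i.d.\ observations with covariate $X$, where $\bar u\le m\eps^2$. Fix at most $\exp(Cm\eps^2)$ pairs $(h,Y)$ with $|h|\le5$ and $\E[e^{|Y|/C}\mid X]\le2$. With probability at least $1-e^{-u}/(4T)$, every pair satisfies
\[
|(\hat\E-\E)[h(X)Y]|\lesssim\eps(\|h\|+\eps),\qquad \|h\|_m+\eps\asymp\|h\|+\eps .
\]
\end{lemma}

\begin{proof}
For $j\ge2$, we have $\E|hY|^j\le2\,j!\,C^j5^{j-2}\|h\|^2$. Bernstein's inequality bounds the deviation by a multiple of $\|h\|\sqrt{z/m}+z/m$, with probability at least $1-2e^{-z}$. Take $z$ to be a large multiple of $m\eps^2$ and use a union bound. Including the pairs $(h,h(X))$ gives the second assertion.
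\end{proof}

\begin{lemma}\label{le:sud}
Let $B$ be a Hilbert--Schmidt operator and let $F$ be a finite subset of its domain of diameter at most $\rho$. For $z>0$, the set $F$ can be partitioned into at most $\exp(C\rho^2\|B\|_\HS^2/z^2)$ parts, within each of which $\|B(f-f')\|\le z$.
\end{lemma}

\begin{proof}
Fix $f_0\in F$ and let $g$ be standard Gaussian on the span of $BF$. Then
\[
\E\max_{f\in F}\langle g,B(f-f_0)\rangle\le\rho\,\E\|B^*g\|\le\rho\|B\|_\HS .
\]
Sudakov's inequality \cite[Theorem 3.18]{LT} says that if $BF$ contains $N$ points separated by $z/2$, the left side is at least a universal multiple of $z\sqrt{\log N}$. Partition by the nearest point of a maximal separated set.
\end{proof}

\section{$Q^*$ Error Bounds}\label{ap:upper}

The next lemma contains all that we need about the tolerance.

\begin{lemma}\label{le:tol}
In version (III), there are deterministic weights $w_t^\circ\in\cW_t$ and linear operators $B_t$, from the source space $L^2(X_t)$ into a Hilbert space, with $\|B_t\|_\HS^2\lesssim n_0\eps^4$ and the following property. With probability at least $1-e^{-u}/4$, for all $t<T$, $h\in\cF-\cF$ and $Q'\in\cF$,
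\[
\big|\E[h(\omega_t-w_t^\circ)V_{Q'}]\big|-C\eps\|h\|_t
\ \le\ \hat\Gamma_t(h,Q')\ \le\ \|B_th\|+C\eps\|h\|_t .
\]
\end{lemma}

Set $B_T=0$, and set all $B_t=0$ in versions (I) and (II). At each stage, apply Lemma~\ref{le:conc} to the source pairs $(h,Y_t(Q,Q',\delta,w))$ with $h\in\cF-\cF$, $Q\in\cF$, $Q'\in\cF\cup\{0\}$, $\delta\in\cG_2$ and $w\in\cW_t^\circ$. This is allowed by \eqref{eq:budget} and $n\ge n_0$. The \emph{source event} is the event on which these conclusions and Lemma~\ref{le:tol} hold. Its probability is at least $1-e^{-u}/2$.

\begin{lemma}[Screening]\label{le:screen}
On the source event, for all $t\le\tau\le T$, the list $\cL_\tau$ contains a function $\bar Q_\tau$ with $\|\bar Q_\tau-Q_\tau^*\|_\tau\lesssim\sqrt{\cE_t}$.
\end{lemma}

\begin{proof}
Fix $t$ and a large constant $C_1$. Let $\lambda$ be the smallest number $2^j\eps$ that is at least $C_1\sqrt{\cE_t}$. If $\lambda>1$, the zero function suffices. Otherwise write $\cC_\tau=\cC_\tau(\lambda)$ and consider stages $\tau\ge t$.

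\emph{Step 1: an approximation to the truth survives.}
Choose $Q_\tau^\circ\in\cF$ and $\delta_\tau^\circ\in\cG_2$ within $2\eps$ of $Q_\tau^*$ and within $\eps$ of $\delta_\tau$ in supremum norm. Put $Q^\circ_{T+1}=0$. By \eqref{eq:rwt},
\[
\big|\E[hY_\tau(Q_\tau^\circ,Q_{\tau+1}^\circ,\delta_\tau^\circ,\omega_\tau)]\big|\le5\eps\|h\|_\tau .
\]
In version (I), exchanging $\omega_\tau$ and $\hat\omega_\tau$ changes any empirical moment in \eqref{eq:screen} by at most $\|h\|_n\hat\Omega(\tau)^{1/2}$. In version (II), replacing $\omega_\tau$ by its nearest net element changes the population moment by at most $\eps\|h\|_\tau$. In version (III), replacing it by $w_\tau^\circ$ changes that moment by at most $\hat\Gamma_\tau(h,Q^\circ_{\tau+1})+C\eps\|h\|_\tau$.

In each case, Lemma~\ref{le:conc} gives \eqref{eq:screen} for large $C_1$. Backward induction shows that $Q_\tau^\circ\in\cC_\tau$.

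\emph{Step 2: witnesses.}
By \eqref{eq:screen}, the source event and the exchange above, every $Q\in\cC_\tau$ has a witness $(Q',\delta,w)\in\cC_{\tau+1}\times\cG_2\times\cW_\tau^\circ$ such that
\begin{equation}\label{eq:wit}
|\E[hY_\tau(Q,Q',\delta,w)]|\le C\lambda(\|h\|_\tau+\eps)+\|B_\tau h\|
\quad\text{for all }h\in\cF-\cF .
\end{equation}
Fix one witness for each $Q$.

\emph{Step 3: an entropy recursion.}
Let $\cN_\tau(r)$ be the least number of parts in a partition of $\cC_\tau$ into sets of $\|\cdot\|_\tau$-diameter at most $r$. Put $\cN_{T+1}=1$. We claim that, for a large constant $C_2$ and all $r\ge C_2\lambda$,
\begin{equation}\label{eq:rec}
\log\cN_\tau(r)\le\log\cN_{\tau+1}(2r)+\log\big(|\cG_2||\cW_\tau^\circ|\big)+C+Cn_0\eps^4/r^2 .
\end{equation}

Take an optimal partition of $\cC_{\tau+1}$ at scale $2r$. Group the members of $\cC_\tau$ by $\delta$, by $w$, and by the part containing $Q'$. By \eqref{eq:norms}, the functions $V_{Q'}$ of one group have diameter at most $Cr$ in $L^2(ds)$. The operator
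\[
P_wV(x)=\E[w(\kk,X_\tau,S_{\tau+1})V(S_{\tau+1})\mid X_\tau=x]
\]
has a kernel bounded by $\Upsilon_2\|w\|_\infty$. Its Hilbert--Schmidt norm from $L^2(ds)$ to $L^2(X_\tau)$ is therefore bounded. By Lemma~\ref{le:sud}, each group splits into at most $e^C$ subgroups within which $\|P_w(V_{Q'}-V_{\tilde Q'})\|_\tau\le r/4$.

Take $Q,\tilde Q$ in one subgroup and put $h=Q-\tilde Q$. Subtracting their two moments in \eqref{eq:wit} gives
\[
\|h\|_\tau^2\le\tfrac r4\|h\|_\tau+C\lambda(\|h\|_\tau+\eps)+2\|B_\tau h\| .
\]
For large $C_2$, it follows that
\begin{equation}\label{eq:dich}
\|h\|_\tau>r\quad\Longrightarrow\quad\|h\|_\tau^2\le4\|B_\tau h\| .
\end{equation}

Consider a subset of the subgroup of diameter at most $2\rho$, where $\rho\ge r$. Lemma~\ref{le:sud} splits it into at most $\exp(C\|B_\tau\|_\HS^2/\rho^2)$ parts on which $\|B_\tau h\|\le\rho^2/4$. By \eqref{eq:dich}, these parts have diameter at most $\rho$. Apply this successively with $\rho=2^jr$, decreasing $j$ to zero. The logarithms of the numbers of parts sum to at most $C\|B_\tau\|_\HS^2/r^2$. This proves \eqref{eq:rec}.

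\emph{Step 4: the list.}
Since $\cN_\tau(r)=1$ for $r\ge2$, iteration of \eqref{eq:rec} from $r=C_2\lambda$ stops after $O(\log(2/\eps))$ steps, whatever the horizon. The last terms in \eqref{eq:rec} form a geometric series. Thus \eqref{eq:budget} gives
\[
\log\cN_\tau(C_2\lambda)\le C_{\rm L}n_0\eps^2
\]
for a suitable $C_{\rm L}$. By the norm comparison in Lemma~\ref{le:conc}, the chosen centers cover $\cC_\tau$ within $C\lambda$, first in the empirical norm and then in $\|\cdot\|_\tau$. Step 1 completes the proof.
\end{proof}

We have $\log|\cL_\tau|+\log|\mathcal T_\tau|\lesssim n_0\eps^2$, and the lists are independent of the target sample used for selection. Conditionally on the lists, apply Lemma~\ref{le:conc} to all test functions and residuals occurring in the scores $\ell_\tau$. The resulting \emph{target event} has probability at least $1-e^{-u}/4$.

\begin{lemma}[Selection]\label{le:select}
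On the target event, let $\lambda\ge\eps$, and suppose that for each $\tau\ge t$ some $\bar Q_\tau\in\cL_\tau$ satisfies $\|\bar Q_\tau-Q_\tau^*\|_\tau\lesssim\lambda$. Then
\[
\|\hat Q_t-Q_t^*\|_{t,0}\lesssim H_t\lambda,\qquad
\inf_z\|\hat Q_t-Q_t^*-z\|_{t,0}\lesssim\lambda .
\]
\end{lemma}

\begin{proof}
Put $\bar Q_{T+1}=0$. The Bellman equation, the bound $p_\tau^{(0)}\le\Upsilon_2$ and \eqref{eq:norms} give
\[
\|r_\tau^{(0)}+\gamma P_\tau V_{\bar Q_{\tau+1}}-\bar Q_\tau\|_{\tau,0}\lesssim\lambda .
\]
All scores of the sequence $(\bar Q_\tau)$ are therefore $O(\lambda)$. The same holds for the minimizing sequence $(Q_\tau)_{\tau\ge t}$. Put
\[
\Delta_\tau=Q_\tau-\bar Q_\tau,\qquad g_\tau=\gamma P_\tau(V_{Q_{\tau+1}}-V_{\bar Q_{\tau+1}}).
\]
Round the interval $[\inf g_\tau,\sup g_\tau]\subset[-2,2]$ outward to an interval $I$ with endpoints in $\eps\mathbb Z$. Let $h_\tau=\psi_I(\Delta_\tau)\in\mathcal T_\tau$.

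Since $g_\tau$ takes values in $I$, we have $h_\tau^2\le h_\tau(\Delta_\tau-g_\tau)$ pointwise. Moreover, $\Delta_\tau-g_\tau$ is the difference of the Bellman residuals of the two sequences. Their scores and the target event give
\[
\|h_\tau\|_{\tau,0}^2\le\E_0[h_\tau(\Delta_\tau-g_\tau)]\lesssim\lambda(\|h_\tau\|_{\tau,0}+\eps).
\]
Hence $\|h_\tau\|_{\tau,0}\lesssim\lambda$.

The number $V_{Q_\tau}(s)-V_{\bar Q_\tau}(s)$ lies between $\min_a\Delta_\tau(s,a)$ and $\max_a\Delta_\tau(s,a)$. It is thus the sum of a value in $[\inf g_\tau,\sup g_\tau]$ and a remainder bounded by $\eps+\max_a|h_\tau(s,a)|$. For $\tau>t$, this remainder has $L^2(ds)$ norm $O(\lambda)$ by \eqref{eq:norms}, so its image under $P_{\tau-1}$ is uniformly $O(\lambda)$.

Write $\osc=\sup-\inf$. A Markov kernel with density at least $\Upsilon_1$ contracts oscillation by the factor $1-\Upsilon_1$. Consequently,
\[
\|g_{\tau-1}\|_\infty\le\gamma(\|g_\tau\|_\infty+C\lambda),\qquad
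\osc g_{\tau-1}\le(1-\Upsilon_1)\osc g_\tau+C\lambda .
\]
Since $g_T=0$, we obtain $\|g_t\|_\infty\lesssim H_t\lambda$ and $\osc g_t\lesssim\lambda$. Finally, $\Delta_t$ lies within $\eps+|h_t|$ of $[\inf g_t,\sup g_t]$, which gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:one}, \ref{th:two} and~\ref{th:three}]
The first two bounds in \eqref{eq:main} are trivial if $\eps>1/5$. Otherwise they follow from Lemmas~\ref{le:screen} and~\ref{le:select}. If screening is skipped, then $\log|\cF|+\log|\mathcal T_t|\lesssim n_0\eps^2$, and Lemma~\ref{le:select} applies directly with $\lambda=\eps$.

For the policy, telescoping the Bellman equation gives, for any constants $z_t$,
\begin{align*}
\E_0[V_1^*-V_1^{\hat\pi}]
&=\sum_t\gamma^{t-1}\E^{\hat\pi}\big[V_t^*(S_t)-Q_t^*(S_t,\hat\pi_t(S_t))\big]\\
&\le2\sum_t\gamma^{t-1}\E^{\hat\pi}\max_a|\hat Q_t-Q_t^*-z_t|(S_t,a).
\end{align*}
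For $t\ge2$, the state density under $\hat\pi$ is at most $\Upsilon_2$, so \eqref{eq:norms} applies. For $t=1$, use Assumption~\ref{as:reg}(ii)--(iii). With the best $z_t$, each expectation is $O(\sqrt{\cE_1})$.
\end{proof}

\section{Transition Shift without Ratio Estimation}\label{ap:tol}

\begin{proof}[Proof of Lemma~\ref{le:tol}]
Fix $t<T$. The source density of $(S_t,S_{t+1})$ is bounded above and below, and $|h|_2\asymp\|h\|_t$. We may assume $|h|_2>0$. A level-$l$ cube $\square=c\times c'$ has probability of order $1/D_l$. Put
\[
\bar g_{\iota,\square}=\E[g_\iota\mid(S_t,S_{t+1})\in\square],\qquad
q_\iota=\frac1{D_l}\sum_\square\frac{\bar g_{\iota,\square}^2}{\varsigma_c^2},\qquad
\Gamma=|h|_2\sum_\iota2^{-l\beta}\sqrt{q_\iota}.
\]

\emph{Step 1: $\Gamma$ controls the unresolved ratio.}
Choose $w_t^\circ\in\cW_t$ within $\varrho$ of $\omega_t$. Each slice $f$ of $\omega_t-w_t^\circ$ has bounded H\"older norm and satisfies $\|f\|_\infty\le\varrho\lesssim2^{-l_0\beta}$. Let $f_l$ be its piecewise Taylor polynomial on the level-$l$ cubes, so that $\|f-f_l\|_\infty\lesssim2^{-l\beta}$. Then
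\[
f=f_{l_0}+\sum_{l_0<l\le l_1}(f_l-f_{l-1})+O(\eps).
\]
On each level-$l$ cube, the term of level $l$ is a polynomial of supremum norm $O(2^{-l\beta})$. Its coefficients in the local monomials $\phi(s)\phi'(s')$ obey the same bound.

The average of $\varsigma_c^2$ over cubes equals $2|h|_2^2$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:G1}
|\E[h(\omega_t-w_t^\circ)V_{Q'}]|
\lesssim\sum_\iota\frac{2^{-l\beta}}{D_l}\sum_\square|\bar g_{\iota,\square}|+\eps|h|_2
\lesssim\Gamma+\eps|h|_2 .
\end{equation}

\emph{Step 2: a Hilbert--Schmidt bound for $\Gamma$.}
Let $\pi_{ka}(s,s')$ be the bounded subdensity of $(S_t,S_{t+1})$ on the event $\{\kk=k,A_t=a\}$. Define an operator into $\bigoplus_cL^2(ds')$ by
\[
(B_\iota h)_c(s')=|c|^{-1/2}\int_ch(s,a)\phi(s)\pi_{ka}(s,s')\,ds .
\]
Integrating its squared kernel gives $\|B_\iota\|_\HS^2\lesssim2^{ld}$. Moreover,
\[
\E[g_\iota\one_\square]=|c|^{1/2}\int_{c'}(B_\iota h)_c\,V_{Q'}\phi'\,ds'.
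\]
Since $|V_{Q'}\phi'|\le1$ and $|c||c'|=1/D_l$, it follows that
\[
|h|_2^2\,q_\iota\lesssim D_l\sum_\square(\E[g_\iota\one_\square])^2\le\|B_\iota h\|^2 .
\]
The right side does not involve $Q'$. Put $b=\sum_\iota2^{l(d/2-\beta)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:G2}
\Gamma\lesssim\Big(b\sum_\iota2^{-l(d/2+\beta)}\|B_\iota h\|^2\Big)^{1/2}=:\|Bh\|,
\qquad\|B\|_\HS\lesssim b ,
\end{equation}
where $B$ is the corresponding weighted direct sum of the $B_\iota$.

There are boundedly many indices at each level. If $\beta<d/2$, the last level dominates and $\gamma_\star=\beta/d$, so
\[
b^2\lesssim\eps^{2-d/\beta}=\eps^{2-1/\gamma_\star}.
\]
If $\beta\ge d/2$, the first level is largest and $\varrho=\eps^{2\beta/(2\beta+d)}$, so
\[
b^2\lesssim\varrho^{2-d/\beta}\log^2(2/\eps)=\eps^{2-1/\gamma_\star}\log^2(2/\eps).
\]
In both cases, the choice of $\eps$ gives $b^2\lesssim n_0\eps^4$.

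\emph{Step 3: estimation of $q_\iota$.}
The Poisson count exceeds $n$ with probability at most $e^{-n/6}\le e^{-u}/8$, because $u\le n\eps^2\le n/25$. We may thus analyze the construction using an infinite i.i.d.\ sequence of trajectories.

The observations in distinct batch--cube pairs are then independent Poisson samples, with mean sizes of order $\nu=n/(m_lD_l)\le1$. Each has exactly two points with probability of order $\nu^2$. Given that event, the two points are i.i.d.\ from the conditional law on the cube.

For each batch--cube pair, let $\xi$ be the untruncated product, with $\xi=0$ unless there are exactly two points. We have $\E[g_\iota^2\mid\square]\lesssim\varsigma_c^2$ and $N_l=m_lD_l\nu^2$. Therefore
\[
\sum\E\xi\asymp N_lq_\iota,\qquad\sum\E\xi^2\lesssim N_l .
\]
Truncation changes the mean of $\hat q_\iota$ by at most $N_l^{-1}e_l\sum\E\xi^2\lesssim e_l$. At failure probability $e^{-C\Lambda}$, Bernstein's inequality bounds its deviation by a multiple of
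\[
\sqrt{\Lambda/N_l}+\Lambda/(N_le_l)=2e_l .
\]
The logarithm of the number of choices of $(t,\iota,h,Q')$ is $O(\Lambda)$. Outside a further event of probability $e^{-u}/8$, we thus have, for all choices,
\begin{equation}\label{eq:G3}
q_\iota\lesssim(\hat q_\iota)_++e_l,\qquad(\hat q_\iota)_+\lesssim q_\iota+e_l .
\end{equation}

\emph{Step 4: summing the errors.}
We have $e_l^2\le\Lambda/n+\Lambda D_l/n^2$ and $\Lambda\le2n\eps^2$. Hence
\[
\sum_\iota2^{-l\beta}\sqrt{e_l}\lesssim\varrho\sqrt\eps+(\Lambda b^4/n^2)^{1/4}.
\]
The first term is at most $\eps$, because $\gamma_\star\le2\gamma_4$. For the second, if $\beta\ge d/2$, then $b^4\lesssim\log^4(2/\eps)\lesssim\Lambda$, so $\Lambda b^4/n^2\lesssim\eps^4$. If $\beta<d/2$, the last term in the definition of $\eps$ gives
\[
\Lambda b^4/n^2\lesssim\eps^4\cdot\bar u\,\eps^{-1/\gamma_1-1/\gamma_4}/n^2\le\eps^4 .
\]
The sum of errors is therefore $O(\eps)$. Combine \eqref{eq:G1}--\eqref{eq:G3}, take $C_\Gamma$ large, and let $B_t$ be a constant multiple of $B$.
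\end{proof}

\section{Minimax Lower Bound}\label{ap:lower}

We use the following form of \cite[Lemma 1]{CL}, combined with Bernstein's lower bound for polynomial approximation of $|\theta|$. For every $m\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $2m$ and for which $\int|\theta|\,d(\nu_1-\nu_0)\gtrsim1/m$. Since their means agree,
\begin{equation}\label{eq:mm}
\int\theta_+\,d(\nu_1-\nu_0)\gtrsim1/m .
\end{equation}
We also need a standard Kashin-type fact.

\begin{lemma}\label{le:kashin}
If $N\ge64L$, there is $M\in\{\pm1\}^{L\times N}$ such that $\{N^{-1}M\xi:\xi\in[-1,1]^N\}$ contains the Euclidean ball of radius $1/4$.
\end{lemma}

\begin{proof}
This convex set has support function $z\mapsto N^{-1}\sum_y|\langle M_{\cdot y},z\rangle|$. Take independent random signs and a unit vector $z$. Each inner product has second moment $1$ and fourth moment at most $3$, so its absolute value has mean at least $3^{-1/2}$. By symmetrization and contraction \cite{LT}, the expected largest downward deviation of the support function from its mean, over unit vectors, is at most $2\sqrt{L/N}\le1/4$. Some $M$ therefore has support function at least $3^{-1/2}-1/4>1/4$ on the sphere.
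\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We construct five families of instances. In this proof, $\eps$ denotes the amplitude of a perturbation.

\emph{Step 1: common structure.}
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported inside $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For a cube $c$, let $\chi_c$ be its rescaled copy, and let $c^\circ$ be the central cube of half the side length.

Fix a cube $E$ small enough that $\cS$ contains five disjoint translates of it. Write the points of four translates as $s'=(z,\sigma_1,\sigma_2)$, with $z\in E$ and $\sigma_1,\sigma_2\in\{\pm1\}$. For a small constant $\kappa_0\le1/20$, put
\[
v(s')=\kappa_0\sigma_2\chi_E(z),\qquad\tilde v=v\Big/\!\int v^2,
\]
extended by zero. Let $\zeta\ne0$ be smooth and supported in the fifth translate, with $\int\zeta=0$ and $|\zeta|\le\kappa_0$.

Divide the stages into blocks $(2j-1,2j)$, $1\le j\le\lfloor T/2\rfloor$. A leftover last stage has zero reward. Behavior policies are uniform unless stated otherwise. In both tasks:
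\begin{itemize}
\item At stage $2j$, either action yields reward $v(s)$ and a uniform next state.
\item At stage $2j-1$, action $2$ yields zero reward and a uniform next state.
\end{itemize}
In a fixed instance, the blocks of a trajectory are thus independent and start from uniform states. We will define action $1$ at stage $2j-1$ so that
\begin{equation}\label{eq:f}
Q^*_{2j-1}(s,1)-Q^*_{2j-1}(s,2)=f_j(s):=\eps\sum_x\theta_{j,x}\chi_x(s),
\qquad\theta_{j,x}\in[-1,1].
\end{equation}
Here $x$ ranges over $G$ disjoint congruent cubes whose total volume is of order one. Backward induction gives
\begin{equation}\label{eq:Psi}
Q^*_{2j-1}(s,2)=Q^*_{2j}(s,a)-v(s)=\sum_{i>j}\int(f_i)_+,\qquad
\Psi:=\int V_1^*=\sum_j\int(f_j)_+ .
\end{equation}
We drop the block index while describing action $1$.

\emph{Step 2: three direct families.}
In Family 1, transitions are uniform and the reward is $\pm1$ with mean $f(s)$ in both tasks. Family 2 is the same, except that the source reward is zero. In Family 3, the reward is zero, the source transition is uniform, and the target transition density is $1+f(s)\tilde v(s')$. All three satisfy \eqref{eq:f}.

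\emph{Step 3: two confounded families.}
Action $1$ again has zero reward. Divide $\cS$ into $N$ congruent cubes $c$, each $c^\circ$ into $L$ cubes $x$, and $E^\circ$ into $N$ cubes $y$. Thus $G=NL$. For coefficients $\xi_{cy},M_{xy}\in[-1,1]$ and an amplitude $\alpha$, define
\[
W(s,s')=\alpha\sigma_1\sum_{c,y}\xi_{cy}\chi_c(s)\chi_y(z),\qquad
\Phi(s,s')=\kappa_0\sigma_1\sigma_2\sum_{x,y}M_{xy}\chi_x(s)\one\{z\in y\}.
\]
Both vanish off the four translates. Integrals in this step are over $s'$. Summing over the signs shows that $W$, $\Phi$, $W\Phi$, $Wv$ and $\Phi v$ integrate to zero. For $s\in x\subset c$,
\[
\int W\Phi v=\kappa_1\alpha\,\chi_x(s)\,\frac1N\sum_yM_{xy}\xi_{cy},
\]
where $\kappa_1>0$ is a constant. We make this equal to $f(s)$ in two ways.
\begin{itemize}
\item In Family 4, take $N=64^dL$ and $\alpha=4\sqrt L\,\eps/\kappa_1$. In every $c$, use the matrix of Lemma~\ref{le:kashin}. Choose $\xi$ with $N^{-1}\sum_yM_{xy}\xi_{cy}=\theta_x/(4\sqrt L)$ for all $x\subset c$.
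\item In Family 5, draw the $\xi_{cy}$ as independent uniform signs, independently across blocks. Take $M_{xy}=\theta_x\xi_{cy}$ for $x\subset c$, and $\alpha=\eps/\kappa_1$.
\end{itemize}
We have $\|W\|_{C^\beta}\lesssim\alpha N^{2\gamma_4}$, which Step 4 will make small. Set
\[
\bar p_1=1+\Phi,\qquad\bar p_0=1+\zeta+f\tilde v,\qquad\omega=1+W+\varphi(s)\zeta(s').
\]
For any function $\varphi$, we have $\int\omega\bar p_1=1$ and $\int\omega\bar p_1v=\int\bar p_0v=f$. Also,
\[
\int\frac{\bar p_0}{\omega}-1=\int\frac{W^2}{1+W}+F(\varphi(s)),
\qquad F(r)=\int\frac{1+\zeta}{1+r\zeta}-1 .
\]
Since $F(0)=0$ and $F'(0)=-\int\zeta^2\ne0$, the function $F$ has a smooth inverse near zero. Take
\[
\varphi(s)=F^{-1}\Big(-\int\frac{W^2}{1+W}\Big).
\]
Then $\int\bar p_0/\omega=1$. Moreover, $\|\varphi\|_{C^\beta}\lesssim\|W\|_{C^\beta}$ when the latter is small, because $\varphi$ is obtained from $W$ by integration and by composition with smooth functions vanishing at zero.

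Let $U(s)$ take independent uniform signs on the cubes of a very fine grid, independently across blocks. Define the transitions under action $1$ by
\[
p^{(1)}=(1-2U)\bar p_1+2U\bar p_0/\omega,\qquad
p^{(0)}=\omega p^{(1)}=(1-2U)\omega\bar p_1+2U\bar p_0 .
\]
Both integrate to one, and both lie in $[1/2,2]$ when $W$ and $f$ are small. Also $\int p^{(0)}v=f$, so \eqref{eq:f} holds for every realization of $U$.

At this stage, let the target behavior policy choose action $1$ with probability $1/2+U/4$. Averaging over $U$ gives
\begin{equation}\label{eq:avg}
\E_U\big[\tfrac12p^{(1)}\big]=\tfrac12\bar p_1,\qquad
\E_U\big[(\tfrac12+\tfrac U4)p^{(0)}\big]=\tfrac12\bar p_0 .
\end{equation}
Call the experiment with uniform actions and transitions $\bar p_1,\bar p_0$ the \emph{averaged experiment}. By \eqref{eq:avg}, its likelihood equals the $U$-mixture likelihood unless two observed states at the same odd stage share a grid cube. A sufficiently fine grid makes their total variation distance at most $1/16$, uniformly in $\theta$ and $\xi$.

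\emph{Step 4: parameters and membership in $\mathfrak M$.}
For Families 1--4, take $G\asymp(n')^{1/(2\bar\gamma+1)}$ and $\eps_0=G^{-\bar\gamma}$, with
\[
\begin{array}{c|cccc}
\text{Family}&1&2&3&4\\\hline
n'&n&n_0&n_0&n_0\\
\bar\gamma&\gamma_1&\gamma_2&\max\{\gamma_1,2\gamma_4\}&\max\{\gamma_1,\gamma_4+\frac14\}
\end{array}
\]
Use Family 5 only if $\gamma_1<2\gamma_4$. In that case take
\[
\eps_0^2=\min\big\{\rr_1(n_0),\,n^{-4\gamma_1\gamma_4/(\gamma_1+\gamma_4)}\big\},\qquad
G\asymp\eps_0^{-1/\gamma_1},\qquad N\asymp\eps_0^{-1/(2\gamma_4)}.
\]
All cube counts are rounded to $d$th powers. Set $\eps=c_0\min\{\eps_0,1/T\}$ for a small constant $c_0$. With $n'=n_0$ in Family 5, these choices give
\begin{equation}\label{eq:info}
n'\eps^2\lesssim G\quad\text{in all families},\qquad n^2\lesssim GN^2\quad\text{in Family 5}.
\end{equation}

In Family 2, $Q^{\rm agg}$ is constant at odd stages, and the H\"older norm of $\delta$ is $O(\eps G^{\gamma_2})$. In the other families, $\delta=0$ and the $\cH_1$ H\"older norm of $f$ is $O(\eps G^{\gamma_1})$. In Families 3, 4 and 5, the norm $\|\omega-1\|_{C^\beta}$ is respectively
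\[
O(\eps G^{2\gamma_4}),\qquad O(\eps G^{\gamma_4+1/4}),\qquad O(\eps N^{2\gamma_4}).
\]
All these quantities, and the sums in \eqref{eq:Psi}, are $O(c_0)$. The coverage conditions follow from the stated propensities and the density bounds. Choosing first $\kappa_0$ and then $c_0$ small places every instance in $\mathfrak M$.

At least one family has $\eps_0^2\gtrsim\mathfrak R$. Indeed, if $\gamma_1\ge2\gamma_4$, Family 3 gives $\rr_1(n_0)$. Otherwise, use $\min\{a,\sum b_i\}\le\sum\min\{a,b_i\}$ in \eqref{eq:rate}, and note that the better of Families 3 and 4 gives $\min\{\rr_1(n_0),\rr_\star(n_0)\}$. Fix such a family.

\emph{Step 5: the likelihood is nearly polynomial in each coordinate.}
For Families 4 and 5, work in the averaged experiment. In Family 5, also average over $\xi$. Fix all coordinates except $\vartheta=\theta_{j,x}$, and let $\mathsf L_\vartheta$ be the density of all the data. We claim that, for every $m\ge1$, there is a polynomial $\tilde{\mathsf L}_\vartheta$ in $\vartheta$, of degree at most $2m$ and with integrable coefficients, such that
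\begin{equation}\label{eq:poly}
\sup_{|\vartheta|\le1}\|\mathsf L_\vartheta-\tilde{\mathsf L}_\vartheta\|_1\lesssim e^{-m}.
\end{equation}

In Families 1--4, we have $\mathsf L_\vartheta=\mathsf L_0\prod_i(1+\vartheta Z_i)$. The product runs over all trajectories in Family 1 and over target trajectories otherwise. At stage $2j-1$,
\[
Z_i=\eps\chi_x(S_i)\one\{A_i=1\}\times
\begin{cases}R_i&\text{in Families 1 and 2},\\ \tilde v(S_i')&\text{in Families 3 and 4}.\end{cases}
\]
For Family 4, this uses that $\bar p_1$ is free of $\theta$ and that $\bar p_0=(1+\zeta)(1+f\tilde v)$.

Under $\mathsf L_0$, the $Z_i$ are independent and centered, and $\sum_i\E Z_i^2\le C$ by \eqref{eq:info}. The terms in the expansion of the product are orthogonal. Those of degree above $m$ have total squared $L^2(\mathsf L_0)$ norm at most
\[
\sum_{k>m}C^k/k!\lesssim e^{-2m}.
\]
Dropping them proves \eqref{eq:poly} for these families.

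In Family 5, $\bar p_0$ is free of $\xi$. The density is therefore the product of a target density, which we truncate at degree $m$ as in Family 4, and a source density. Say that a source observation of block $j$ falls in bin $(c,y)$ if $A=1$, $S\in c$, and $S'=(z,\sigma_1,\sigma_2)$ with $z\in y$.

The source density factors over bins. A bin with one observation contributes the factor one, since $\E\xi_{cy}=0$. Hence its degree in $\vartheta$ is at most the number $D$ of observations with $S\in x$ that fall in a bin containing at least two observations. Summing over the signs shows that the law of $D$ is the same as under uniform transitions.

To bound $D$, replace $n$ by a $\operatorname{Poisson}(2n)$ sample size. Since $D$ is nondecreasing in the sample, its original tail is at most twice the new tail. Now $D=\sum_yX_y\one\{X_y+X_y'\ge2\}$, for independent Poisson variables with
\[
\mu_1=\E X_y\le\frac{2n}{GN},\qquad\mu_2=\E(X_y+X_y')\le\frac{2n}{N^2}.
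\]
By \eqref{eq:info}, $N\mu_1\mu_2\lesssim1$, and thus $\mu_1\lesssim1$. The Poisson identity $\E[X_yg(X_y)]=\mu_1\E g(X_y+1)$ gives
\[
\E e^{X_y\one\{X_y+X'_y\ge2\}}
\le1+\E\big[e^{X_y}X_y(X_y+X_y'-1)\big]
\le1+e^{2+2\mu_1}\mu_1\mu_2 .
\]
Multiplying over $y$ gives $\E e^D\lesssim1$, so $\PP(D>m)\lesssim e^{-m}$. Multiplying the source density by $\one\{D\le m\}$ now proves \eqref{eq:poly} for Family 5.

\emph{Step 6: two priors.}
Draw all $\theta_{j,x}$ independently from $\nu_0$, or all independently from $\nu_1$. Change their laws one coordinate at a time. Moment matching and \eqref{eq:poly} bound the total variation distance between the two mixtures by $CTGe^{-m}$. This is at most $1/8$ for a suitable $m\asymp\log(TG)\lesssim\log(Tn)$. Including the grid errors from Step 3, the actual mixtures are within total variation distance $1/4$.

By \eqref{eq:mm} and \eqref{eq:Psi}, the prior means of $\Psi$ differ by some $\Delta\gtrsim T\eps/m$. Its standard deviation under either prior is $O(T\eps/\sqrt{TG})$. For $n_0$ larger than a constant, Chebyshev's inequality puts $\Psi$ within $\Delta/4$ of its prior mean with probability at least $7/8$.

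Let $\hat\Psi=\int\max_a\hat Q_1(s,a)\,ds$. The test that compares $\hat\Psi$ with the midpoint of the two means has error probabilities summing to at least $3/4$. Hence, under one of the priors, and therefore on some instance,
\[
\PP(|\hat\Psi-\Psi|\ge\Delta/4)\ge1/4 .
\]
All target propensities are at least $1/4$, so $|\hat\Psi-\Psi|\le2\|\hat Q_1-Q_1^*\|_{1,0}$. Since $T^2\eps^2\gtrsim\min\{1,T^2\mathfrak R\}$, the first bound follows.

For the second bound, set $f_j=0$ for $j\ge2$ and take $\eps=c_0\eps_0$. Repeat the argument on the first block with $m\asymp\log G$ and
\[
\hat\Psi=\int\big(\hat Q_1(s,1)-\hat Q_1(s,2)\big)_+\,ds .
\]
This statistic is unchanged when a constant is added to $\hat Q_1$. Thus $|\hat\Psi-\Psi|\lesssim\inf_z\|\hat Q_1-Q_1^*-z\|_{1,0}$, which completes the proof.
\end{proof}

\end{document}
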